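# PROBABILISTICALLY CONSTRAINED LINEAR PROGRAMS UNDER LOG-CONCAVE DISTRIBUTIONS WITH HEAVY-TAILED WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagoa, Li, and Sznaier showed that the probabilistically constrained linear program (PCLP) is convex when its uncertainty is symmetric and log-concave and its risk levels are at most 1/2. We prove that convexity persists, at the same risk levels, when the density is multiplied by any finite number of heavy-tailed factors $(1+\|A_i\xi\|^{q_i})^{-\beta_i}$. Here $A_i$ has $r_i$ rows, the norms are arbitrary, $q_i>1$, and $\beta_i\ge 1+2r_i/(q_i-1)$. The resulting densities need not be quasi-concave. Their laws and linear images form a class closed under independent sums and under conditioning on symmetric convex sets. The theorem also allows a suitable random divisor, and thereby contains Bobkov's extension to symmetric $\kappa$-concave laws with $\kappa\ge-1$. For $r_i=1$, the bound on $\beta_i$ is within 1 of the best possible. In particular, scalar Student factors with at least five degrees of freedom are allowed, whereas with fewer than four, convexity can fail at any risk level in $(0,1/2)$.

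**Key words.** probabilistic constraints, convexity, floating body, heavy tails, Busemann's theorem

**AMS subject classifications.** 90C15, 90C25, 52A40, 60E15

## 1. Introduction

A risk-adjusted design accepts a small probability of violating a specification in return for better performance. This probability depends on the tails of the uncertainty, and a realistic model often has several kinds of tail at once. Plant parameters may lie within known tolerances and sensor noise may be Gaussian, while disturbances occasionally take very large values. The purpose of this paper is to show that many such mixed models still lead to convex programs.

**1.1. Probabilistically constrained linear program.** We use the formulation of [15].

DEFINITION 1.1. *For random $a^i\in\mathbf R^\ell$, $b_i\in\mathbf R$ and risk levels $\varepsilon_i$, the PCLP is the problem of minimizing $c^Tx$ subject to*
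$$\operatorname{Prob}\{x^Ta^i\le b_i\}\ge1-\varepsilon_i,\qquad i=1,\dots,k.$$

**1.2. Convexity of the feasible set.** Intersections preserve convexity, so it suffices to study one constraint. A random right-hand side can be appended to the coefficient vector, with the corresponding decision variable fixed at $-1$. We therefore consider
$$\mathcal X_\varepsilon\doteq\{x\in\mathbf R^\ell:\operatorname{Prob}\{x^T(a_0+\Delta a)\le b\}\ge1-\varepsilon\},$$
where only $\Delta a$ is random. Theorem 3.1 of [15] states that $\mathcal X_\varepsilon$ is convex for $0\le\varepsilon\le1/2$ if $\Delta a$ has a symmetric log-concave density $g$. A special case of our main result gives the same conclusion for every probability density of the form
$$g(\xi)\prod_{i=1}^m\bigl(1+\|A_i\xi\|_{(i)}^{q_i}\bigr)^{-\beta_i},\qquad A_i\in\mathbf R^{r_i\times\ell},\quad q_i>1,\quad \beta_i\ge1+\frac{2r_i}{q_i-1}.\tag{1.1}$$
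The function $g$ is symmetric and log-concave, but need not be integrable. The norms and matrices are arbitrary, and the condition on $\beta_i$ involves neither $\ell$ nor $m$.

**1.3. Why consider products of factors?** Independent sources of uncertainty produce products of densities. Log-concavity survives this operation, but its usual heavy-tailed substitute, $\kappa$-concavity with $\kappa<0$, does not. For example,
$$f(\xi)=e^{-\xi_1^2/2}(1+\xi_2^2)^{-3}$$
is not even quasi-concave. It equals $e^{-c}$ at $(\sqrt{2c},0)$ and at $(0,\sqrt{e^{c/3}-1})$, and is smaller at their midpoint when $c>12\log4$. After normalization, it is nevertheless of the form (1.1).

The difficulty is not merely technical. For every $\kappa<0$, there are two independent symmetric $\kappa$-concave variables whose PCLP is nonconvex at risk levels near 1/2; see section 3.3.

**1.4. Previous results.** The Gaussian case goes back to van de Panne and Popp [21]. The theorem of [15] rests on the existence of floating bodies for symmetric log-concave measures, proved by Meyer and Reisner [18, 19] and, independently, by Ball.

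The closest earlier result known to us is due to Bobkov [4], who extended this existence theorem to symmetric $\kappa$-concave measures with $\kappa\ge-1$. Densities of $\kappa$-concave measures are quasi-concave [6], so his theorem does not cover the example above. Our Theorem 3.1 contains both of these results. In another direction, two-sided Gaussian constraints are treated in [17].

Our proof extends Busemann's theorem on central sections [8]. Versions for log-concave and convex measures appear in [1, 4, 10], and a recent extension of Ball's construction for log-concave functions is given in [16].

We use three earlier ideas.

- A slab probability can be written as a central section in one more dimension. To our knowledge, this device is due to Ball.
- Busemann's inequality has an infinitesimal proof, given by Cordero-Erausquin and Klartag [11] in the spirit of [2].
- Inequalities can be extended to Gaussian mixtures and their log-concave perturbations by conditioning on the mixing variables [3, 13].

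Other concavity principles for even log-concave functions with heavy-tailed weights are proved in [9, 12], for rotationally invariant weights.

The new ingredient is Lemma 3.3, a strengthening of the infinitesimal Busemann inequality. It controls the dependence on the mixing variables well enough for convexity to survive averaging over them.

**1.5. The sequel.** Section 2 introduces the admissible distributions and two auxiliary inequalities. Section 3 proves the main result and shows that the exponents cannot be lowered much. Section 4 gives formulations suited to computation, section 5 applies them to control design, and section 6 lists open questions.

## 2. Preliminaries: Log-concavity and admissible weights

**2.1. Log-concave functions.** A function $g:\mathbf R^n\to[0,\infty)$ is *log-concave* if $-\log g$ is convex, the value $+\infty$ being allowed. We use the following standard facts.

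- Finite marginals of log-concave functions are log-concave (Prékopa's theorem [20]).
- A log-concave function with positive finite integral is bounded by $Ce^{-c\|\xi\|_2}$ for some $C,c>0$.
- An even log-concave function is nonincreasing along rays from the origin. Unless it vanishes almost everywhere, it is positive near the origin and continuous off the boundary of its support.

**2.2. Admissible distributions.** Fix $m\ge0$. For $i=1,\dots,m$, let $q_i>1$ and $A_i\in\mathbf R^{r_i\times n}$, and let $\psi_i:\mathbf R^{r_i}\to[0,\infty)$ be convex and even with $\psi_i(0)=0$. Put
$$\phi_i(\xi)\doteq\psi_i(A_i\xi)^{q_i},\qquad c_i\doteq\frac{2r_i}{q_i-1},\qquad \gamma^c\doteq\prod_{i=1}^m\gamma_i^{c_i}.$$

DEFINITION 2.1. *An admissible weight is a function*
$$\omega(\xi)=\int_{(0,\infty)^m}\exp\Bigl(-\sum_{i=1}^m\gamma_i\phi_i(\xi)\Bigr)\gamma^c\,w(\gamma)\,d\gamma,$$
*where $w$ is log-concave and $0<\int\gamma^cw\,d\gamma<\infty$. For $m=0$, we set $\omega=1$.*

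Such a weight is even, positive, bounded, and continuous. Products of admissible weights are admissible, as are their compositions with linear maps.

If $\beta_i\ge1+c_i$, then $w(\gamma)=\prod_i\gamma_i^{\beta_i-1-c_i}e^{-\gamma_i}/\Gamma(\beta_i)$ is log-concave and gives
$$\omega=\prod_{i=1}^m(1+\phi_i)^{-\beta_i}.$$
This includes the weights in (1.1). A scalar Student density with $\nu$ degrees of freedom has $r=1$, $q=2$, and $\beta=(\nu+1)/2$. It is therefore an admissible weight when $\nu\ge5$.

DEFINITION 2.2. *A random vector $\Delta a\in\mathbf R^\ell$ is admissible if, for some $n$, some matrix $L$, and some admissible weight $\omega$ on $\mathbf R^n$, it has one of the following forms:*

(i) *$\Delta a=L\xi$, where $\xi$ has density $g(\xi)\omega(\xi)$ and $g$ is even and log-concave;*

(ii) *$\Delta a=L\xi/R$, where $(\xi,R)$ has density $g(\xi,\rho)\omega(\xi)$ on $\mathbf R^n\times(0,\infty)$, and $g$ is jointly log-concave and even in $\xi$.*

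*We denote by $\mathcal H$ the class of laws of type* (i).

**2.3. Remarks.** Taking $m=0$ shows that $\mathcal H$ contains all symmetric log-concave laws. The class $\mathcal H$ is closed under linear maps by definition. It is closed under forming a vector from independent blocks, because one may multiply the functions $g$ and the weights $\omega$. Hence it is closed under independent sums. It is also closed under conditioning on a symmetric convex set $C$ of positive probability, which multiplies $g$ by a constant and by the indicator of $\{L\xi\in C\}$.

Type (ii) includes the remaining laws in Bobkov's theorem. By Borell's characterization [6], a full-dimensional symmetric $\kappa$-concave law with $-1\le\kappa<0$ has density $W^{-(\ell+\nu)}$, where $\nu=-1/\kappa\ge1$ and $W:\mathbf R^\ell\to(0,\infty]$ is even and convex. Take $\omega=1$ and
$$g(\xi,\rho)=\frac{\rho^{\nu-1}e^{-\rho W(\xi/\rho)}}{\Gamma(\ell+\nu)}.$$
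This function is log-concave, since the perspective $\rho W(\xi/\rho)$ is convex. The density of $\xi/R$ at $z$ is $\int_0^\infty g(\rho z,\rho)\rho^\ell d\rho=W(z)^{-(\ell+\nu)}$. Laws supported on subspaces are linear images of these.

**2.4. Two auxiliary inequalities.** The first is a form of the Brascamp–Lieb variance inequality [7]. Its derivation from Prékopa's theorem is well known; see also [5].

LEMMA 2.3. *Let $C$ be compact and convex, and let $w$ be a log-concave function that vanishes outside $C$ and has positive finite integral. Let $U,h,K$ be smooth near $C$, and suppose that on $C$,*
$$d^T\nabla^2U\,d+2d^T\nabla h+K\ge0\quad\text{for all }d.$$
*Then $\operatorname{Var}h\le\mathbf EK$ under the probability density proportional to $we^{-U}$.*

*Proof.* For $\delta>0$, put
$$W(z,\tau)=U(z)+\tau h(z)+\tfrac12\tau^2K(z)+\delta(\|z\|_2^2+\tau^2).$$
The hypothesis implies that $\nabla^2W\succeq2\delta I$ on $C\times\{0\}$. By compactness, $W$ is convex on $C\times[-\tau_0,\tau_0]$ for some $\tau_0>0$. Prékopa's theorem shows that $-\log\int we^{-W}dz$ is convex in $\tau$ near 0. Its second derivative at 0 is thus nonnegative, and this derivative tends to $\mathbf EK-\operatorname{Var}h$ as $\delta\to0$. $\square$

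The second inequality is the reason our conditions do not depend on the ambient dimension.

LEMMA 2.4. *Let $h$ be even and log-concave on $\mathbf R^n$, with bounded support and positive integral, and let $\gamma_i>0$. Under the probability density proportional to $he^{-\gamma_i\phi_i}$,*
$$\gamma_i\,\mathbf E\phi_i\le r_i/q_i.$$

*Proof.* Drop the index $i$. The case $A=0$ is trivial. Otherwise choose linear coordinates so that $\phi$ depends only on $z\in\mathbf R^{r'}$, where $r'\le r$. The marginal $\bar h$ of $h$ in $z$ is even and log-concave. For $0<\tau<1$, we have $\bar h(z/\tau)\le\bar h(z)$ and $\phi(\tau z)\le\tau^q\phi(z)$. Therefore
$$\int\bar h\,e^{-\gamma\tau^q\phi}dz\le\int\bar h(z)e^{-\gamma\phi(\tau z)}dz\le\tau^{-r}\int\bar h\,e^{-\gamma\phi}dz.$$
That is, $\mathbf Ee^{(1-\tau^q)\gamma\phi}\le\tau^{-r}$. Jensen's inequality gives $(1-\tau^q)\gamma\mathbf E\phi\le-r\log\tau$. Divide by $1-\tau^q$ and let $\tau\to1$. $\square$

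**2.5. Additional notation.** For symmetric $\Delta a$, define
$$M(x)\doteq\frac1{\operatorname{Prob}\{|x^T\Delta a|\le1\}},\qquad \sigma_\varepsilon(x)\doteq\inf\{\tau>0:\operatorname{Prob}\{x^T\Delta a\le\tau\}\ge1-\varepsilon\},$$
with $\inf\emptyset=+\infty$.

## 3. Convexity of the PCLP

THEOREM 3.1. *Let $\Delta a$ be admissible. Then $M$ is finite and convex on $\mathbf R^\ell$. For every $a_0\in\mathbf R^\ell$ and $0\le\varepsilon\le1/2$, the set*
$$\{(x,b):\operatorname{Prob}\{x^T(a_0+\Delta a)\le b\}\ge1-\varepsilon\}\tag{3.1}$$
*is convex. In particular, $\mathcal X_\varepsilon$ is convex for every $b$.*

We derive this from the following weighted version of Busemann's theorem.

THEOREM 3.2. *Let $\omega$ be an admissible weight on $\mathbf R^n$. Let $G:\mathbf R^n\times\mathbf R\to[0,\infty)$ be even, log-concave, and not zero almost everywhere. Put*
$$P(x)\doteq\int G(\xi,x^T\xi)\,\omega(\xi)\,d\xi\in(0,\infty].$$
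*Then $1/P$ is convex on $\mathbf R^n$, with the convention $1/\infty=0$.*

*Proof of Theorem 3.1.* In cases (i) and (ii) of Definition 2.2, take respectively
$$G(\xi,t)=g(\xi)\mathbf 1\{|t|\le1\},\qquad G(\xi,t)=\int_0^\infty g(\xi,\rho)\mathbf 1\{|t|\le\rho\}\,d\rho.$$
The second function is finite. Indeed, $\omega$ is bounded below on balls, so the restriction of $g$ to any large ball in $\xi$ has positive finite integral and hence decays exponentially. Both functions are even and log-concave, and in each case $M(x)=1/P(L^Tx)$. Thus $M$ is finite and convex.

By symmetry, for $\tau>0$,
$$2\operatorname{Prob}\{x^T\Delta a\le\tau\}-1=1/M(x/\tau).\tag{3.2}$$
For $\varepsilon<1/2$, it follows that $\sigma_\varepsilon$ is the Minkowski functional of the convex set $\{M\le(1-2\varepsilon)^{-1}\}$, which contains 0. Hence $\sigma_\varepsilon$ is convex. Also, $\sigma_{1/2}=0$.

For $\tau\ge0$, right continuity of distribution functions gives
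$$\operatorname{Prob}\{x^T\Delta a\le\tau\}\ge1-\varepsilon\iff\sigma_\varepsilon(x)\le\tau.$$
For $\tau<0$, both statements are false: finiteness of $M$ gives positive probability to $\{|x^T\Delta a|<|\tau|\}$, so the probability on the left is below 1/2. Consequently, (3.1) is the convex set $\{(x,b):\sigma_\varepsilon(x)\le b-x^Ta_0\}$. $\square$

**3.1. A strengthened Busemann inequality.** Write $\xi=(s,y)\in\mathbf R\times\mathbf R^{n-1}$, and let $B=[-T,T]^n$. Subscripts $t$ and $s$ denote partial derivatives. A function of $\xi$ is also regarded as a function of $(t,\xi)$ that is constant in $t$.

LEMMA 3.3. *Let $V(t,\xi)$, $\phi(\xi)$, and $K(\xi)$ be smooth even functions. Assume that at every point of $\{0\}\times B$,*
$$d^T\nabla^2V\,d+2d^T\nabla\phi+K\ge0\quad\text{for all }d\in\mathbf R^{1+n}.\tag{3.3}$$
*Evaluate all functions at $t=0$, and take expectations under the density proportional to $e^{-V(0,\xi)}$ on $B$. Put*
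$$X\doteq sV_t,\qquad J\doteq\mathbf EX,\qquad Q\doteq\mathbf E[s^2V_{tt}]-\operatorname{Var}X+J^2.$$
*Then*
$$Q-2\operatorname{Cov}(X,\phi)+\mathbf EK\ge\tfrac12\operatorname{Var}\phi.\tag{3.4}$$

For $\phi=K=0$, this reads $Q\ge0$, which is the infinitesimal form of Busemann's inequality.

*Proof.* The functions $X$, $s^2V_{tt}$, $\phi$, and $K$ are even in $\xi$. We may therefore condition on $s>0$ without changing any term of (3.4), and we do so for the rest of the proof. We may also assume that $\mathbf E\phi=0$.

Let $p$ be the density of $s$ on $[0,T]$, which is smooth and positive. A bar will denote conditional expectation given $s$. Define
$$v(s)\doteq\frac1{p(s)}\int_0^s\bigl(\bar X-J+\tfrac12\bar\phi\bigr)\,p,\qquad u\doteq\frac vs,\qquad D\doteq v'-vV_s.$$
Then $v(0)=v(T)=0$, and $u$ is smooth on $[0,T]$. Since $p'/p=-\overline{V_s}$,
$$\bar D=(pv)'/p=\bar X-J+\tfrac12\bar\phi.\tag{3.5}$$
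Moreover, $De^{-V}=\partial_s(ve^{-V})$. Integration by parts therefore gives, for every smooth $F$,
$$\mathbf E[DF]=-\mathbf E[vF_s].\tag{3.6}$$

Put $Y=X-J+\phi$. We apply (3.6) to $F=Y$, to $F=D$ and $F=v'$ together, and to $F=u$. Using $vu'=u(v'-u)$ in the last case, we obtain
$$\begin{aligned}
\mathbf E[DY]&=-\mathbf E[uX+svV_{ts}+v\phi_s],\\
\mathbf ED^2&=\mathbf E[v'^2+v^2V_{ss}],\\
\mathbf E[u\bar D]&=\mathbf E[u^2-uv'].
\end{aligned}\tag{3.7}$$

Now fix $s$. Apply Lemma 2.3 in the variable $y$, with $U=V(0,s,\cdot)$ and the functions
$$h=sV_t+vV_s+\phi,\qquad \hat K=s^2V_{tt}+2svV_{ts}+v^2V_{ss}+2v\phi_s+K.$$
Its hypothesis for a vector $d_y$ is exactly (3.3) for $d=(s,v(s),d_y)$. The function $h$ differs from $Y-D$ by a function of $s$, so
$$\operatorname{Var}(Y-D\mid s)\le\mathbf E[\hat K\mid s].$$
When $n=1$, the left side is zero and this follows directly from (3.3).

By (3.5), $\bar Y-\bar D=\bar\phi/2$. Averaging over $s$ thus gives
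$$\mathbf E(Y-D)^2-\tfrac14\mathbf E\bar\phi^2\le\mathbf E\hat K.$$
Expand the square using the first two identities in (3.7). The terms containing $V_{ts}$, $V_{ss}$, and $\phi_s$ cancel, leaving
$$\mathbf E[s^2V_{tt}+K]\ge\mathbf EY^2+\mathbf E\bigl[2u\bar X+v'^2-\tfrac14\bar\phi^2\bigr].$$
Since $\mathbf EY^2=\operatorname{Var}X+2\operatorname{Cov}(X,\phi)+\operatorname{Var}\phi$, this says that
$$Q-2\operatorname{Cov}(X,\phi)+\mathbf EK-\operatorname{Var}\phi\ge J^2+\mathbf E\bigl[2u\bar X+v'^2-\tfrac14\bar\phi^2\bigr].$$
On the right, substitute $\bar X=\bar D+J-\bar\phi/2$. By the third identity in (3.7) and $\mathbf E\bar\phi=0$, the right side equals
$$\mathbf E(v'-u)^2+\mathbf E\bigl(u+J-\tfrac12\bar\phi\bigr)^2-\tfrac12\mathbf E\bar\phi^2.$$
This is at least $-\tfrac12\operatorname{Var}\phi$, which proves (3.4). $\square$

**3.2. Proof of Theorem 3.2.** It suffices to prove convexity along a line $x_0+\lambda x_1$ with $x_1\ne0$. After a linear change of variables, we may assume that $x_1^T\xi=s$. The function $H(t,\xi)=G(\xi,x_0^T\xi+t)$ is even and log-concave, and the function to be studied is
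$$P(\lambda)=\int H(\lambda s,\xi)\,\omega(\xi)\,d\xi.$$

*Step 1: Reduction to smooth data.* Pointwise limits preserve convexity, so we may make the following approximations in turn.

First, multiply $H$ by the indicator of a large centered ball, and $w$ by the indicator of $[1/j,j]^m$ for large $j$. Monotone convergence recovers $P$. The integral over $\xi$ can now be restricted to a fixed cube $B=[-T,T]^n$.

Second, keep $B$ fixed and convolve $H$ with a centered Gaussian density of small variance. The result is $e^{-V_0}$, with $V_0$ smooth, even, and convex. These approximations are bounded by $H(0)$ and converge to $H$ off the boundary of its support. Each hyperplane $t=\lambda s$ passes through an interior point of that convex support, so it meets the boundary in a set of $n$-dimensional measure zero. Bounded convergence therefore applies.

Third, let $\eta_\delta$ be a smooth even mollifier supported in the ball of radius $\delta$, and replace $\psi_i$ by
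$$\chi_\delta\bigl(\psi_i*\eta_\delta-(\psi_i*\eta_\delta)(0)\bigr),$$
where $\chi_\delta(z)=ze^{-\delta/z}$ for $z>0$ and $\chi_\delta(z)=0$ otherwise. The function $\chi_\delta$ is smooth, convex, and nondecreasing, and $\chi_\delta^{q_i}$ is smooth. Thus the new $\psi_i$ satisfies the assumptions of section 2.2, both $\psi_i$ and $\phi_i$ are smooth, and they converge to the original functions as $\delta\to0$. Bounded convergence applies again.

We may consequently assume that
$$P(\lambda)=\int Z(\lambda,\gamma)\gamma^cw(\gamma)\,d\gamma,\qquad Z(\lambda,\gamma)\doteq\int_Be^{-V^\gamma(\lambda s,\xi)}d\xi,$$
where
$$V^\gamma(t,\xi)\doteq V_0(t,\xi)+\sum_i\gamma_i\phi_i(\xi).$$
Both domains of integration are compact, and we may differentiate under the integral signs. It is enough to show that $(1/P)''(0)\ge0$, because replacing $V_0(t,\xi)$ by $V_0(t+\lambda_0s,\xi)$ moves any $\lambda_0$ to 0.

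*Step 2: Fixed mixing variables.* Use the notation of Lemma 3.3 with $V=V^\gamma$, writing $J(\gamma)$ and $Q(\gamma)$. At $\lambda=0$,
$$\frac{\partial_\lambda Z}{Z}=-J,\qquad\frac{\partial_\lambda^2Z}{Z}=\mathbf E[X^2-s^2V_{tt}]=2J^2-Q.\tag{3.8}$$
If $m=0$, Lemma 3.3 with $\phi=K=0$ gives $P\,(1/P)''=Q\ge0$, and we are done.

Otherwise, fix $\alpha\in\mathbf R^m$ and put
$$\phi=\sum_i\alpha_i\phi_i,\qquad K=\sum_i\frac{q_i}{q_i-1}\frac{\alpha_i^2}{\gamma_i}\phi_i.$$
Since $\phi_i^{1/q_i}$ is convex,
$$\phi_i\,d^T\nabla^2\phi_i\,d\ge\frac{q_i-1}{q_i}(d^T\nabla\phi_i)^2$$
wherever $\phi_i>0$. Where $\phi_i=0$, its gradient vanishes and its Hessian is positive semidefinite. In both cases,
$$\gamma_i\,d^T\nabla^2\phi_i\,d+2\alpha_i\,d^T\nabla\phi_i+\frac{q_i}{q_i-1}\frac{\alpha_i^2}{\gamma_i}\phi_i\ge0.$$
Summing over $i$ and using convexity of $V_0$ verifies (3.3). Hence (3.4) holds.

Next apply Lemma 2.4 for each $i$, with $h=\mathbf 1_B\exp\bigl(-V_0(0,\cdot)-\sum_{j\ne i}\gamma_j\phi_j\bigr)$. This gives
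$$2\mathbf EK\le\sum_i\frac{2r_i}{q_i-1}\frac{\alpha_i^2}{\gamma_i^2}=\sum_ic_i\frac{\alpha_i^2}{\gamma_i^2}.\tag{3.9}$$

*Step 3: Averaging over the mixing variables.* Define
$$U(\gamma)\doteq-\log Z(0,\gamma)-\sum_ic_i\log\gamma_i.$$
The function $X=s\,\partial_tV_0$ does not depend on $\gamma$. Differentiation in $\gamma$ therefore gives
$$\alpha^T\nabla J=-\operatorname{Cov}(X,\phi),\qquad \alpha^T\nabla^2U\,\alpha=\sum_ic_i\frac{\alpha_i^2}{\gamma_i^2}-\operatorname{Var}\phi.$$
Multiplying (3.4) by 2 and using (3.9), we find that
$$\alpha^T\nabla^2U\,\alpha+2\alpha^T\nabla(2J)+2Q\ge0\quad\text{for all }\alpha\in\mathbf R^m.$$

Let $\mathbf E_*$ and $\operatorname{Var}_*$ refer to the law of $\gamma$ with density proportional to $we^{-U}$. Lemma 2.3, applied to the functions $2J$ and $2Q$, yields
$$2\operatorname{Var}_*J\le\mathbf E_*Q.$$
Finally, (3.8) shows that at $\lambda=0$,
$$P\,(1/P)''=2\Bigl(\frac{P'}P\Bigr)^2-\frac{P''}P=2(\mathbf E_*J)^2-\mathbf E_*[2J^2-Q]=\mathbf E_*Q-2\operatorname{Var}_*J\ge0.\qquad\square$$

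**3.3. Why restrict the exponents?** The next result shows that a single factor with too small an exponent can destroy convexity.

THEOREM 3.4. *Let $r\ge1$, $q\ge1$, and $\beta>r/q$. Assume that either*

(a) *$(q-1)\beta\le r+1$, or*

(b) *$r=1$, $q=2$, and $\beta<5/2$.*

*Then for every $0<\varepsilon<1/2$, there is an even log-concave function $g$ on $\mathbf R^r\times\mathbf R$ such that $g(z,y)(1+\|z\|_1^q)^{-\beta}$ is a probability density for which $\mathcal X_\varepsilon$, with $a_0=0$ and $b=1$, is not convex.*

*Proof. Step 1: A moment inequality.* Let $z$ have density proportional to $(1+\|z\|_1^q)^{-\beta}$. Let $s$ denote $z_1$ conditioned on $\|z\|_1\le T$. We claim that for large $T$,
$$\mathbf Es^2>2(\mathbf E|s|)^2.\tag{3.10}$$

Suppose first that $\mathbf Ez_1^2=\infty$. Choose $C$ such that $\operatorname{Prob}\{|s|>C\}\le1/4$ for all large $T$. Then $\mathbf E|s|\le C+\tfrac12(\mathbf Es^2)^{1/2}$, while $\mathbf Es^2\to\infty$. This proves (3.10).

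Now suppose that $\mathbf Ez_1^2<\infty$, that is, $q\beta>r+2$. It suffices to prove the strict inequality without truncation.

In case (a), put
$$S=\frac{q\beta\,|z_1|\,\|z\|_1^{q-1}}{1+\|z\|_1^q}.$$
Integration by parts in $z_1$ gives $\mathbf E[|z_1|S]=2\mathbf E|z_1|$. The ratio $|z_1|/\|z\|_1$ is independent of $\|z\|_1$ and has second moment $2/(r(r+1))$. The variable $\|z\|_1^q/(1+\|z\|_1^q)$ has the beta distribution with parameters $r/q$ and $\beta-r/q$. Consequently,
$$\mathbf ES^2=\frac{2(r+q)\beta}{(r+1)(\beta+1)}\le2,$$
where the inequality is equivalent to (a). Since $S$ is not proportional to $|z_1|$, the Cauchy–Schwarz inequality is strict and gives $4(\mathbf E|z_1|)^2<2\mathbf Ez_1^2$.

In case (b), direct integration gives
$$\frac{\mathbf Ez_1^2}{(\mathbf E|z_1|)^2}=\frac\pi2\,\frac{\Gamma(\beta-3/2)\Gamma(\beta-1/2)}{\Gamma(\beta-1)^2}.$$
This equals 2 at $\beta=5/2$. It is strictly decreasing in $\beta$ because the digamma function is strictly concave. The claim follows.

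*Step 2: Risk levels near 1/2.* Fix $T$ as in (3.10), and let $y$ be independent of the truncated $z$, with density $e^{-|y|}/2$. For $0\le\alpha\le1$, the variable $Y_\alpha=y-\alpha s$ has a positive density that is jointly continuous in $\alpha$ and its argument. Its value at 0 is $\Lambda(\alpha)/2$, where $\Lambda(\alpha)=\mathbf Ee^{-\alpha|s|}$. By (3.10),
$$(1/\Lambda)''(0)=2(\mathbf E|s|)^2-\mathbf Es^2<0.$$

For $0<\eta<1$, define the continuous function $b_\eta$ by $\operatorname{Prob}\{|Y_\alpha|\le b_\eta(\alpha)\}=\eta$. As $\eta\to0$, we have $b_\eta/\eta\to1/\Lambda$ pointwise. Thus $b_\eta$ is nonconvex on $[0,1]$ for all small $\eta$.

Put $x_\alpha=(-\alpha,0,\dots,0,1)^T$. For the vector $(z,y)$ and the risk level $(1-\eta)/2$, we have $\sigma_{(1-\eta)/2}(x_\alpha)=b_\eta(\alpha)$. When $a_0=0$ and $b=1$, the function $\sigma_\varepsilon$ is the Minkowski functional of $\mathcal X_\varepsilon$. Hence the feasible set is nonconvex at all risk levels below and sufficiently close to 1/2.

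*Step 3: Arbitrary risk levels.* Given $\varepsilon$, choose $\eta<1-2\varepsilon$ so small that $b_\eta$ is nonconvex. Convexity on an interval is a local property, so there is $\alpha_0\in(0,1)$ such that $b_\eta$ is nonconvex in every neighborhood of $\alpha_0$. Put
$$\tau=b_{\eta/(1-2\varepsilon)}(\alpha_0)>b_\eta(\alpha_0),$$
and condition $(z,y)$ on $|Y_{\alpha_0}|\le\tau$. The resulting density has the required form, with $g$ proportional to
$$e^{-|y|}\,\mathbf 1\{\|z\|_1\le T,\ |y-\alpha_0z_1|\le\tau\}.$$

Since $s$ is bounded, the event $\{|Y_\alpha|\le t\}$ is contained in the conditioning event whenever $(\alpha,t)$ is close to $(\alpha_0,b_\eta(\alpha_0))$. Its conditional probability is then $(1-2\varepsilon)\operatorname{Prob}\{|Y_\alpha|\le t\}/\eta$. Under the conditioned law, it follows that $\sigma_\varepsilon(x_\alpha)=b_\eta(\alpha)$ near $\alpha_0$. Thus $\mathcal X_\varepsilon$ is not convex. $\square$

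For $r=1$ and $q>1$, convexity is therefore guaranteed when $\beta\ge1+2/(q-1)$ and can fail when $\beta=2/(q-1)$. For general norms, the required exponent must grow linearly with $r$. Case (b) covers Student factors with $0<\nu<4$.

Finally, take $r=q=1$ and any $\beta>1$ in Step 2. The truncated variable $z$ is $\kappa$-concave with $\kappa=-1/(\beta-1)$, and $y$ is log-concave and independent of it. This proves the last assertion of section 1.3.

## 4. On the numerical implementation of the PCLP

**4.1. A closed-form formulation.** Let $\Delta a$ be admissible and $0<\varepsilon<1/2$. The proof of Theorem 3.1 shows that $\sigma_\varepsilon$ is a seminorm and that the probabilistic constraint is equivalent to
$$\sigma_\varepsilon(x)\le b-x^Ta_0.$$
Evaluating $\sigma_\varepsilon(x)$ requires only a quantile of the scalar variable $x^T\Delta a$.

If $\Delta a$ has a density, then $\sigma_\varepsilon$ is a norm. It is thus the support function of a symmetric convex body $K_\varepsilon$, and each supporting hyperplane of $K_\varepsilon$ cuts off probability exactly $\varepsilon$. In other words, the floating body exists. The robust reformulation used in [15], namely $x^T(a_0+z)\le b$ for all $z\in K_\varepsilon$, remains exact.

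**4.2. Multivariate Student shocks.** The condition in (1.1) depends on the dimension $r_i$ of a block. For Student blocks that are added independently, this dependence can be removed.

COROLLARY 4.1. *Let*
$$\Delta a=\zeta+\sum_{j=1}^NB_j\theta^j,$$
*where the $B_j$ are matrices, $\zeta,\theta^1,\dots,\theta^N$ are independent, and the law of $\zeta$ belongs to $\mathcal H$. Suppose that each $\theta^j$ is a standard spherical Student vector, of any dimension, with $\nu_j\ge5$ degrees of freedom. Then the conclusions of Theorem 3.1 hold for $\Delta a$.*

*Proof.* Let $\theta_j$ be the first coordinate of $\theta^j$. By spherical symmetry, $x^T\Delta a$ has the same law as
$$x^T\zeta+\sum_j\|B_j^Tx\|_2\,\theta_j.$$
The law of $(\zeta,\theta_1,\dots,\theta_N)$ belongs to $\mathcal H$ by section 2.3. Its function $\tilde M(x,t_1,\dots,t_N)$ is therefore finite and convex. It is even in each $t_j$ separately, and hence nondecreasing in each $t_j\ge0$. It follows that
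$$M(x)=\tilde M\bigl(x,\|B_1^Tx\|_2,\dots,\|B_N^Tx\|_2\bigr)$$
is finite and convex. The rest of the proof of Theorem 3.1 uses only this fact and symmetry. $\square$

Each Student block thus contributes one scalar variable $t_j$ and one second-order cone constraint $\|B_j^Tx\|_2\le t_j$ to the formulation.

## 5. Application to control systems design

**5.1. Superstability and pole assignment.** In [15], both problems are reduced to linear inequalities in the controller coefficients, with data that depend affinely on the plant uncertainty $\Delta a$. Each inequality has the form
$$x(\vartheta)^T\Delta a\le b(\vartheta),\tag{5.1}$$
where $x$ and $b$ are affine in the design vector $\vartheta$. Theorem 3.1 gives convexity jointly in $(x,b)$. Hence these designs, with individual risk levels at most 1/2, are convex for every admissible plant uncertainty. One example is a vector of independent scalar Student errors, each with at least five degrees of freedom, conditioned to lie in an arbitrary symmetric convex body of tolerances.

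**5.2. Feedback under mixed disturbances.** Over a finite horizon, consider
$$z_{t+1}=Az_t+Bu_t+d_t,\qquad u_t=\bar u_t+\sum_{j<t}F_{tj}d_j,$$
with $z_0$ known. This is the affine disturbance feedback parameterization of [14]. Every scalar linear constraint on the states and inputs has the form (5.1), with $\vartheta=(\bar u,F)$ and with $\Delta a$ the stacked disturbance vector.

Suppose that $\Delta a$ is the sum of a symmetric log-concave vector, with arbitrary dependence across time, and independent multivariate Student shocks acting at the individual time steps. If each shock has at least five degrees of freedom, Corollary 4.1 shows that all individual probabilistic constraints with risk at most 1/2 are convex in $\vartheta$. The condition on the shocks depends on neither the horizon nor the state dimension.

## 6. Conclusions and further research

The convexity theorem for the PCLP extends, at all risk levels up to 1/2, to symmetric log-concave densities multiplied by admissible heavy-tailed weights. The class $\mathcal H$ retains the closure under independent sums and symmetric convex conditioning that makes log-concave models convenient.

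The exact thresholds remain open. For scalar Student factors, our results leave the range $4\le\nu<5$ undecided, and we conjecture that $\nu\ge4$ is sufficient. For a general block of dimension $r$, there is a gap between the sufficient exponent $1+2r/(q-1)$ and the counterexamples at $(r+1)/(q-1)$. It would also be useful to know whether the dependence on $r$ can be removed for Euclidean blocks that are coupled through $g$, as it can for the independent blocks of Corollary 4.1.
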